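# On depth contours under $l_p$-symmetry and the Bayes optimality of depth-based classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

$L_p$ depth was brought into classification because the usual depths do not follow the contours of an $l_p$-symmetric density. We ask how they deviate from these contours, and when the deviation is harmless. Let $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$. For every unimodal $l_p$-symmetric distribution, half-space depth and projection depth, where positive, are strictly monotone in the majorization order along each $l_p$ sphere. They are strictly monotone in the opposite sense along each $l_q$ sphere. This follows from a two-sided extension of Proschan's peakedness inequality, with the best possible exponents in every dimension. We then settle the two-class location problem with equal priors and strictly unimodal densities. A classifier based on half-space, projection or Mahalanobis depth can attain the Bayes risk if and only if the standardized shift lies on one of $d^2$ explicit lines in $\mathbb R^d$.

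**Keywords :** Bayes risk, DD-plot, half-space depth, $l_p$-symmetry, majorization, peakedness, projection depth.

## 1 Introduction

Data depth ranks the points of $\mathbb R^d$ according to how central they are for the distribution of a random vector $X$ (see, e.g., Zuo and Serfling, 2000). Three common choices are half-space depth (HD), projection depth (PD) and Mahalanobis depth (MD). The first two are
$$\mathrm{HD}(x)=\inf_{\alpha\ne0}P(\alpha\cdot X\ge\alpha\cdot x),\qquad \mathrm{PD}(x)=\Big\{1+\sup_{\alpha\neq0}\frac{|\alpha\cdot x-\mathrm{median}(\alpha\cdot X)|}{\mathrm{MAD}(\alpha\cdot X)}\Big\}^{-1},$$
where MAD is the median absolute deviation. The third is $\mathrm{MD}(x)=\{1+(x-\mu)\cdot\Sigma^{-1}(x-\mu)\}^{-1}$, where $\mu$ and $\Sigma$ are affine equivariant location and scatter parameters. The maximum depth classifier of Ghosh and Chaudhuri (2005) picks the class in which an observation is deepest. The DD-classifier of Li, Cuesta-Albertos and Liu (2012) allows more general functions of the depths. The optimality theory of both rests on elliptic symmetry, under which depth contours are density contours.

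Dutta and Ghosh (2011, 2016) considered densities $\psi(\|\Sigma^{-1/2}(x-\mu)\|_p)$ and proposed $L_p$ depth with an estimated $p$. They showed that the density is not a function of PD when $p\le1$ or $p=\infty$, and gave a plot to support the same conclusion for $p=5$. They also noticed, in a bivariate location problem, that the maximum MD classifier is optimal for the shift $(1,1)$ but can do badly for the shift $(1,2)$. These observations raise a question. *As a point moves along a contour of $L_p$ depth, how do the usual depths change, and for which shifts can they still deliver the Bayes rule?*

The earlier results that we know of detect a mismatch without describing it. Dutta, Ghosh and Chaudhuri (2011) proved that, for decreasing $\psi$ and $p\neq2$, at least one HD contour differs from a density contour. For the uniform distribution on the $l_p$ ball, the HD regions are floating bodies (see Nagy, Schütt and Werner, 2019). Werner and Ye (2011) showed by a curvature argument at one point that none of these is an $l_p$ ball.

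Our answer rests on comparing the tail probabilities $P(\alpha\cdot X>t)$ when the vectors $(|\alpha_1|^r,\dots,|\alpha_d|^r)$ are ordered by majorization. Proschan (1965) obtained such a comparison for $r=1$ and i.i.d. symmetric log-concave coordinates. Chan, Park and Proschan (1989) extended it to sign-invariant Schur-concave densities, which include the unimodal $l_p$-symmetric ones. Yu (2011) obtained a one-sided comparison with the conjugate exponent for certain i.i.d. positive variables. For $l_p$ balls with $p\le2$ and $r=2$, Eskenazis, Nayar and Tkocz (2018) compared moments. Fafe (2026) strengthened this, for $1\le p\le 2$, to the convex order of $(\alpha\cdot X)^2$.

In Section 2, we find all the exponents $r$ for which the tail probabilities themselves are ordered, on both sides of $p=2$, and deduce the shape of the depth contours. Section 3 deals with classification. All results concern population depths, and the proofs are in the Appendix.

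## 2 Depth contours of $l_p$-symmetric distributions

Throughout, $d\ge2$, $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$. We write
$$p_-=\min(p,q)<2<p_+=\max(p,q).$$
The three depths are affine invariant, so we standardize and let $X$ have density $\psi(\|x\|_p)$, where $\psi:[0,\infty)\to[0,\infty)$. We call $X$ *unimodal* if $\psi$ is non-increasing. The distribution of $X$ is invariant under signed permutations of the coordinates. Hence $\mathrm{MD}(x)=(1+C\|x\|_2^2)^{-1}$ for some $C>0$.

For $0<r<\infty$, we write $x\prec_r y$ if $(|x_1|^r,\dots,|x_d|^r)$ is majorized by $(|y_1|^r,\dots,|y_d|^r)$ and is not a permutation of it. Thus $x$ and $y$ lie on the same $l_r$ sphere, and the coordinates of $x$ are more evenly sized. On a given sphere, the main diagonals are minimal in this order and the coordinate axes are maximal. The standard basis is denoted by $e_1,\dots,e_d$.

### 2.1 Tail probabilities of linear projections

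**Theorem 1 :** *Suppose that $X$ is unimodal, $\alpha\prec_r\beta$ and $t>0$.*

*(a) If $r\le p_-$, then $P(\alpha\cdot X>t)\le P(\beta\cdot X>t)$.*

*(b) If $r\ge p_+$, then $P(\alpha\cdot X>t)\ge P(\beta\cdot X>t)$.*

*These inequalities are strict unless both sides vanish.*

*(c) Let $p_-<r<p_+$, $\alpha=2^{-1/r}(e_1+e_2)$ and $\beta=e_1$. If $X$ is uniform on the $l_p$ ball, or has density proportional to $\exp(-\|x\|_p^p)$, then each of the two inequalities fails for some $t>0$.*

In particular, in the usual stochastic order,
$$\|\alpha\|_{p_+}|X_1|\ \le_{\rm st}\ |\alpha\cdot X|\ \le_{\rm st}\ \|\alpha\|_{p_-}|X_1|. \tag{1}$$
This replaces the identity $\alpha\cdot X\overset{d}{=}\|\alpha\|_2X_1$ of the spherical case.

For the uniform distribution, Theorem 1 compares the volumes of caps of the $l_p$ ball at all heights. Letting $t\downarrow0$ gives a bound on central sections. For $p>2$ and $\|\alpha\|_2=1$, the section orthogonal to $\alpha$ has at most $1/\|\alpha\|_p$ times the volume of a coordinate section. This sharpens the familiar bound $1/\|\alpha\|_\infty$ (see, e.g., Lemma 2 in Brazitikos and Eskenazis, 2026).

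The proof follows Proschan's plan of treating two coordinates first and then adding the others, a plan also used by Yu (2011) and Fafe (2026). In the plane, the two exponents arise as the two ends of the curve traced by the midpoints of parallel chords (Lemma 1). The other coordinates are usually added by a lemma of Birnbaum (1948), which requires independence. Lemma 3 provides a substitute for the dependent coordinates of the $l_p$ ball.

### 2.2 Half-space depth and projection depth

**Theorem 2 :** *Suppose that $X$ is unimodal, $D$ is one of* HD, PD *and* MD, *and $x\prec_r y$.*

*(a) If $1<r\le p_-$, then $D(x)\ge D(y)$.*

*(b) If $r\ge p_+$, then $D(x)\le D(y)$.*

*These inequalities are strict unless both sides vanish.*

*(c) Let $c_0$ be the density of $X_1$ at $0$. If $z$ has at most two non-zero coordinates, then*
$$\mathrm{HD}(\varepsilon z)=\tfrac12-c_0\,\varepsilon\|z\|_q+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$
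*For* HD *and the uniform distribution on the ball, neither (a) nor (b) extends to any $r\in(p_-,p_+)$.*

The choice $r=p$ answers the first half of our question. On every $l_p$ sphere of positive depth, the deepest points are on the main diagonals when $p<2$, and on the axes when $p>2$. The choice $r=q$ limits the size of this effect. For instance, $\mathrm{HD}(te_1)=P(X_1>t)$ for $t>0$ (Lemma 1 in Dutta, Ghosh and Chaudhuri, 2011), and therefore
$$P(X_1>\|x\|_{p_-})\ \le\ \mathrm{HD}(x)\ \le\ P(X_1>\|x\|_{p_+})\quad\text{for all }x\in\mathbb R^d.$$
Part (c) shows that, in the plane, the innermost HD contours take the shape of the conjugate $l_q$ circle.

The generalized classifier of Dutta and Ghosh (2011) does not assume unimodality, and their examples include densities that vanish near the center. All PD contours are dilates of one another, so one might hope to match them to the density by a special choice of $\psi$. The next result rules this out.

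**Theorem 3 :** *Let $X$ have any density of the form $\psi(\|x\|_p)$, unimodal or not. Then no* PD *contour at a level in $(0,1)$, and no* HD *contour at a level in $(0,1/2)$, is an $l_p$ sphere. Moreover, the density is not almost everywhere equal to any function of* PD.

For PD, this covers the range of $p$ left open by Dutta and Ghosh (2011). For HD and $1<p<\infty$, it contains the two mismatch results quoted in Section 1.

## 3 Classification using the usual depths

Consider two classes with equal priors and densities $\psi(\|\Sigma^{-1/2}(x-\mu_j)\|_p)$, $j=1,2$, where $\psi$ is strictly decreasing. The maximum $L_p$ depth classifier is then the Bayes rule. Put $\delta=\Sigma^{-1/2}(\mu_2-\mu_1)$, and assume that $\delta\ne0$.

**Theorem 4 :** *Let $D$ be one of* HD, PD *and* MD, *and let $D_j$ be this depth with respect to the $j$-th class. The following are equivalent.*

*(a) The maximum depth classifier based on $D$ attains the Bayes risk.*

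*(b) Some classifier that is a Borel function of $(D_1(x),D_2(x))$ attains the Bayes risk.*

*(c) The vector $\delta$ is a multiple of $e_i$, or of $e_i\pm e_j$ with $i\ne j$.*

These $d^2$ lines depend neither on $p$, nor on $\psi$, nor on the choice among the three depths. A best classifier based on $(D_1,D_2)$ always exists, namely the Bayes rule for the two distributions of this pair. So, for every other shift, all rules based on the population DD-plot have excess risk bounded below by a positive constant.

Theorem 4 explains the two experiments with $p=8$ in Table 1 of Dutta and Ghosh (2011). For the shift $(1,1)$, the population HD and PD classifiers are exactly optimal. Their large regret ratios (25.94 and 6.31) are therefore finite sample effects. For the shift $(1,2)$, all three depths lose information even when the populations are known. The first example is special to two coordinates: when $d\ge3$, the shift $(1,\dots,1)$ does not satisfy (c).

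## Appendix

Write $T(\alpha,t)=P(\alpha\cdot X>t)$, and let $f_\alpha$ be the density of $\alpha\cdot X$. We use three standard facts.

**(F1)** If $x\prec_ry$, then, up to signed permutations, $x$ and $y$ are joined by a finite $\prec_r$-increasing chain in which each step changes only two coordinates (see Lemma 2.B.1 in Marshall, Olkin and Arnold, 2011).

**(F2)** A linear function of a vector that is uniform on an origin-symmetric convex body is symmetric and unimodal (Brunn's theorem). A symmetric unimodal variable is distributed as $AV_1$, where $V_1$ is uniform on $[-1,1]$ and $A\geq0$ is independent of $V_1$ (Khintchine's theorem). See Dharmadhikari and Joag-Dev (1988).

**(F3)** If $X$ is unimodal, then $T$ is continuously differentiable for $\alpha\ne0$, with
$$\partial_tT=-f_\alpha(t),\qquad \nabla_\alpha T=\frac1{\|\alpha\|_2}\int_{\alpha\cdot x=t}x\,\psi(\|x\|_p)\,dx .$$
For the uniform distribution, these are the usual derivatives of a cap volume. They are continuous because the ball is strictly convex. In general, $\psi(\|x\|_p)=\int I\{\|x\|_p<\rho\}\,\nu(d\rho)$ a.e., where $\int(1+\rho^d)\,\nu(d\rho)<\infty$, and dominated convergence applies. This mixture representation and (F2) also show that $f_\alpha$ is even and non-increasing on $[0,\infty)$.

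The pair $(X_1,X_2)$ always has a density of the form $\psi_2(\|\cdot\|_p)$. In the unimodal case, integration along the line spanned by $(b,-a)$ gives
$$f_\alpha(0)=c_0/\|\alpha\|_p\quad\text{for }\alpha=(a,b,0,\dots,0)\neq0. \tag{2}$$

**Lemma 1 :** Let $\alpha=(a,b)$ with $a>b>0$. For $0<t<\|\alpha\|_q$, let $c(t)$ be the midpoint of the chord $\{\alpha\cdot x=t\}$ of the unit $l_p$ disc. Put
$$\kappa(t)=\frac{b\,c_2(t)}{t},\qquad \kappa_r=\frac{b^r}{a^r+b^r}.$$
Then $\kappa$ is strictly monotone. It tends to $\kappa_p$ as $t\downarrow0$, and to $\kappa_q$ as $t\uparrow\|\alpha\|_q$.

**Proof of Lemma 1 :** Write $z^*=|z|^{p-1}\operatorname{sgn}z$, and apply this to vectors coordinatewise. By the implicit function theorem, the endpoints $u(t)$ and $v(t)$ of the chord are $C^1$ for $|t|<\|\alpha\|_q$. They satisfy $\alpha\cdot\dot u=1$, $u^*\cdot\dot u=0$ and $u^*\cdot u=1$, and likewise for $v$.

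The vector $t\dot u-u$ is orthogonal to $\alpha$, so it is a multiple of $u-v$. The multiple is found by taking the inner product with $u^*$. Doing the same for $v$ and adding, we get
$$2(t\dot c-c)=\Big\{\frac1{1-v^*\cdot u}-\frac1{1-u^*\cdot v}\Big\}(u-v).$$
The denominators are positive by the equality case of Hölder's inequality. Also, $u-v$ is a non-zero multiple of $(b,-a)$. So $\dot\kappa$ has no zero if we can show that $u^*\cdot v\ne v^*\cdot u$ for $t>0$.

If $|u_1|=|v_1|$, then $|u_2|=|v_2|$. As neither coordinate of $u-v$ vanishes, this forces $v=-u$ and $t=0$. After interchanging $u$ and $v$ if necessary, we may thus assume $|u_1|>|v_1|$ and $|u_2|<|v_2|$. Put $z_1=v_1/u_1$ and $z_2=u_2/v_2$. These lie in $(-1,1)$, and
$$\omega:=|u_1|^p(1-|z_1|^p)=|v_2|^p(1-|z_2|^p)>0.$$
Consequently,
$$u^*\cdot v-v^*\cdot u=\omega\{k(z_1)-k(z_2)\},\qquad\text{where } k(z)=\frac{z-z^*}{1-|z|^p}.$$

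The function $k$ is odd and continuous, and $k(e^{-2y})=\sinh\{(p-2)y\}/\sinh(py)$ for $y>0$. The logarithmic derivative of the modulus of this ratio is $|p-2|\coth(|p-2|y)-p\coth(py)$. This is negative, because $0<|p-2|<p$ and $\lambda\coth\lambda$ is strictly increasing for $\lambda>0$. Hence $k$ is strictly monotone on $(-1,1)$.

So $u^*\cdot v=v^*\cdot u$ would imply $z_1=z_2$. It would follow that $|u_1|=|v_2|$ and $u-v=(1-z_1)(u_1,-v_2)$, contrary to $a\ne b$. This proves strict monotonicity.

At $t=0$, we have $c=0$, and both endpoints are multiples of $(b,-a)$. Thus
$$\lim_{t\downarrow0}c(t)/t=\dot u(0)=\dot v(0)=\frac{(a^{p-1},b^{p-1})}{a^p+b^p}.$$
As $t\uparrow\|\alpha\|_q$, the chord shrinks to the point $(a^{q-1},b^{q-1})/\|\alpha\|_q^{q-1}$. These two facts give the stated limits. □

**Lemma 2 :** Parts (a) and (b) of Theorem 1, including strictness, hold for the uniform distribution on the unit $l_p$ disc.

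**Proof of Lemma 2 :** By symmetry and scaling, it is enough to consider $\alpha=(a,b)=(\theta^{1/r},(1-\theta)^{1/r})$ for $1/2\le\theta\le1$. Let $1/2<\theta<1$ and $t<\|\alpha\|_q$. Since $ac_1=t(1-\kappa)$ and $bc_2=t\kappa$, (F3) gives
$$r\,\frac{dT}{d\theta}=f_\alpha(t)\,(a^{1-r}c_1-b^{1-r}c_2)=\frac{t\,f_\alpha(t)}{\theta(1-\theta)}\,\{\kappa_r-\kappa(t)\}. \tag{3}$$
If $t\ge\|\alpha\|_q$, then $T$ and its derivative vanish.

By Lemma 1, $\kappa(t)$ lies strictly between $\kappa_p$ and $\kappa_q$. Also, $\kappa_r$ is strictly decreasing in $r$. So, wherever $T>0$, the derivative is positive if $r\le p_-$ and negative if $r\ge p_+$. The lemma follows by continuity at the endpoints. □

**Lemma 3 :** Let $\rho(z)=(1-z^p)^{1/p}$, and let $Y$ have density proportional to $\rho(\|y\|_p)^2$ on the unit $l_p$ ball of $\mathbb R^n$, $n\geq 1$. For $\xi\in\mathbb R^n$ and $t>0$, the function
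$$H(s)=P\big(|\xi\cdot Y+s\rho(\|Y\|_p)|>t\big)$$
is non-decreasing on $[0,\infty)$. It is strictly increasing if $t<\|\xi\|_q$, and $H(0+)=0$ otherwise.

**Proof of Lemma 3 :** We first replace the ball by a cube. Let $W$ be uniform on the ball, and let $V$ be uniform on $[-1,1]^n$. By (F2), $\xi\cdot W\overset d=AV_1$ for some $A\ge0$ independent of $V$. The essential supremum of $A$ is $\|\xi\|_q$. For $0<z\le1$ and a Borel set $E$, scaling gives
$$P(\|W\|_p\le z,\ \xi\cdot W\in E)=z^nP(zAV_1\in E)=P(\|V\|_\infty\le z,\ AV_1\in E).$$
So the pairs $(\|W\|_p,\xi\cdot W)$ and $(\|V\|_\infty,AV_1)$ have the same distribution.

Now condition on $A=\lambda$ and $\max_{j\ge2}|V_j|=\tau<1$, taking $\tau=0$ if $n=1$. We see that $H$ is a positive constant times the average, over $(\lambda,\tau)$, of
$$H_0(s)=\int_{-1}^1\sigma(v)^2\big[I\{\lambda v+s\sigma(v)>t\}+I\{\lambda v-s\sigma(v)>t\}\big]\,dv,$$
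where $\sigma(v)=\rho(\max\{|v|,\tau\})$. The function $\sigma$ is even and concave. It is positive and piecewise $C^1$ on $(-1,1)$, and vanishes at $\pm1$.

If $\lambda\le t$, the second indicator is zero. Then $H_0$ is non-decreasing and $H_0(0+)=0$.

If $\lambda>t$, put $\varphi(v)=(\lambda v-t)/\sigma(v)$. By concavity,
$$\sigma(v)^2\varphi'(v)=\lambda\{\sigma(v)+\sigma'(v)(t/\lambda-v)\}\ge\lambda\sigma(t/\lambda)>0.$$
Thus $\varphi$ is an increasing bijection from $(-1,1)$ onto $\mathbb R$. With $v_\pm=\varphi^{-1}(\pm s)$, we have $H_0(s)=\int_{v_-}^1\sigma^2+\int_{v_+}^1\sigma^2$. This function is continuous, and for all but finitely many $s>0$,
$$H_0'(s)=\frac{\sigma(v_-)^3}{\lambda+s\sigma'(v_-)}-\frac{\sigma(v_+)^3}{\lambda-s\sigma'(v_+)}.$$
Both denominators are values of $\sigma\varphi'$, so they are positive.

We have $v_+>t/\lambda$ and $\varphi(-v_+)=-s-2t/\sigma(v_+)<-s$. Hence $-v_+<v_-<v_+$. Evenness and concavity now give $\sigma(v_-)\ge\sigma(v_+)$ and $\sigma'(v_-)\le-\sigma'(v_+)$. Therefore $H_0'\ge0$. If also $\tau<t/\lambda$, then $\sigma(v_-)>\sigma(v_+)$ and $H_0'>0$.

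When $t<\|\xi\|_q$, the event $\{\lambda>t,\ \tau<t/\lambda\}$ has positive probability. Otherwise $\lambda\le t$ almost surely. Averaging completes the proof. □

**Proof of Theorem 1 :** A unimodal $X$ is a scale mixture of uniform distributions on $l_p$ balls. So it is enough to prove (a), (b) and strictness when $X$ is uniform on the unit ball. By Lemma 2 and (F1), we may assume that $d\ge3$ and that $\alpha$ and $\beta$ share their last $d-2$ coordinates, which we denote by $\xi$.

The vector $Y=(X_3,\dots,X_d)$ has the density in Lemma 3. Moreover, $(X_1,X_2)=\rho(\|Y\|_p)\,U$, where $U$ is uniform on the disc and independent of $Y$. Put $S_\alpha=|\alpha_1U_1+\alpha_2U_2|$. Since $Y$ is symmetric,
$$2T(\alpha,t)=E\,H(S_\alpha)=H(0+)+\int_{(0,\infty)}P(S_\alpha>s)\,dH(s),$$
and likewise for $\beta$. Lemmas 2 and 3 now give (a) and (b).

For strictness, let $S$ be the stochastically larger of $S_\alpha$ and $S_\beta$, and let $s_0$ be its essential supremum. By Lemma 2, the two integrands differ at every $s\in(0,s_0)$. If $EH(S)>0$, the last sentence of Lemma 3 shows that $H$ is not constant on $(0,s_0)$. So the inequality is strict.

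In (c), the numbers $\|\alpha\|_p-1$ and $\|\alpha\|_q-1$ have opposite signs. By (2), $T(\alpha,t)-T(e_1,t)$ has the sign of the first number for small $t$. For the uniform distribution, it has the sign of the second when $t$ is strictly between $1$ and $\|\alpha\|_q$. For the density proportional to $\exp(-\|x\|_p^p)$, it has the sign of the second for large $t$, since Laplace's method gives $t^{-p}\log T(\alpha,t)\to-\|\alpha\|_q^{-p}$. □

We next express the depths through quantiles. For any $\psi$, the variable $\alpha\cdot X$ has a density, and its support is an interval. Indeed, its conditional support given $\|X\|_p=\rho$ is $[-\rho\|\alpha\|_q,\rho\|\alpha\|_q]$. So, for $0<\gamma<1/2$, the equation $T(\alpha,h_\gamma(\alpha))=\gamma$ defines a positive, continuous and homogeneous function $h_\gamma$ on $\mathbb R^d\setminus\{0\}$. Define
$$N_\gamma(x)=\max_{\alpha\ne0}\frac{\alpha\cdot x}{h_\gamma(\alpha)}.$$
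This is a norm, invariant under signed permutations. The definitions of the depths give
$$\mathrm{PD}=(1+N_{1/4})^{-1},\qquad \operatorname{sgn}\{\mathrm{HD}(x)-\gamma\}=\operatorname{sgn}\{1-N_\gamma(x)\}. \tag{4}$$
The following lemma is a form of the classical centroid property of floating bodies (see Nagy, Schütt and Werner, 2019).

**Lemma 4 :** Let $X$ be unimodal. Then the unit ball of $N_\gamma$ is strictly convex. If $\alpha$ attains the maximum in $N_\gamma(x)$ and $x_i\ne0$, then $\alpha_i\neq0$.

**Proof of Lemma 4 :** Unimodality gives $f_\alpha(h_\gamma(\alpha))>0$. So $h_\gamma$ is $C^1$, by (F3) and the implicit function theorem. At a maximizer $\alpha$, we therefore have $x=N_\gamma(x)\nabla h_\gamma(\alpha)$. The second claim follows because $h_\gamma$ is even in $\alpha_i$.

Suppose that $x$, $y$ and their midpoint all have norm one. A maximizer $\alpha$ for the midpoint is then a maximizer for both $x$ and $y$. Hence $x=\nabla h_\gamma(\alpha)=y$. □

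**Proof of Theorem 2 :** For MD, parts (a) and (b) follow from the strict convexity or concavity of $z\mapsto z^{2/r}$. For HD and PD, fix $\gamma$ and drop it from the notation. By (4), it suffices to prove $N(x)<N(y)$ in (a), and $N(y)<N(x)$ in (b).

By (F1), we may take both points on a curve
$$z(\theta)=\big(C\theta^{1/r},\,C(1-\theta)^{1/r},\,z_3,\dots,z_d\big),\qquad 1/2\le\theta\le1,\quad C>0.$$
We have to show that $N(z(\theta_0))<N(z(\theta_1))$, where $\theta_0<\theta_1$ in (a) and $\theta_0>\theta_1$ in (b).

Choose a maximizer $\alpha$ for $z(\theta_0)$. By symmetry we may take $\alpha_1\ge\alpha_2\ge0$, and then $\alpha_1>0$ by Lemma 4. Let $1/r+1/s=1$. We can write $\alpha=\alpha(\eta_0)$, where
$$\alpha(\eta)=\big(C'\eta^{1/s},\,C'(1-\eta)^{1/s},\,\alpha_3,\dots,\alpha_d\big),\qquad1/2\le\eta\le1,\quad C'>0.$$
We have $s\ge p_+$ in (a), and $s\le p_-$ in (b). In either case, Theorem 1 shows that $h(\alpha(\eta))$ strictly decreases when $\eta$ moves in the direction from $\theta_0$ to $\theta_1$. Further, $\alpha(\eta)\cdot z(\theta)$ is a constant plus $CC'K(\eta,\theta)$, where
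$$K(\eta,\theta)=\eta^{1/s}\theta^{1/r}+(1-\eta)^{1/s}(1-\theta)^{1/r}.$$
This function is strictly concave in $\theta$, with maximum value $1$ at $\theta=\eta$.

Suppose that $\theta_1$ lies between $\theta_0$ and $\eta_0$, possibly equal to $\eta_0$. Then $K(\eta_0,\theta_1)>K(\eta_0,\theta_0)$, so $\alpha$ itself gives a larger ratio at $z(\theta_1)$. Otherwise, the move from $\eta_0$ to $\theta_1$ is non-zero and has the same direction as the move from $\theta_0$ to $\theta_1$. In that case,
$$h(\alpha(\theta_1))<h(\alpha)\quad\text{and}\quad\alpha(\theta_1)\cdot z(\theta_1)\ge\alpha\cdot z(\theta_0)>0.$$
Again $N(z(\theta_1))>N(z(\theta_0))$. This proves (a), (b) and strictness.

For (c), let $z=(z_1,z_2,0,\dots,0)$. Given $X_3,\dots,X_d$, the variable $\alpha_1X_1+\alpha_2X_2$ is symmetric and unimodal. So replacing $\alpha_3,\dots,\alpha_d$ by zero cannot decrease $P(|\alpha\cdot X|\le t)$. It follows that
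$$\tfrac12-\mathrm{HD}(\varepsilon z)=\sup\Big\{\int_0^{\varepsilon\alpha\cdot z}f_\alpha(t)\,dt:\ \alpha=(\alpha_1,\alpha_2,0,\dots,0),\ \|\alpha\|_p=1\Big\}.$$
By (2), this is at most $c_0\varepsilon\|z\|_q$. A fixed $\alpha$ with $\alpha\cdot z=\|z\|_q$ attains this bound up to $o(\varepsilon)$.

Finally, let $p_-<r<p_+$ and $z=2^{-1/r}(e_1+e_2)$, so that $\|z\|_p-1$ and $\|z\|_q-1$ have opposite signs. For the uniform distribution, HD is positive exactly on the open $l_p$ ball. Together with the expansion just proved, this shows that $\mathrm{HD}(\lambda z)-\mathrm{HD}(\lambda e_1)$ takes both signs for $\lambda>0$. □

**Proof of Theorem 3 :** We first show that, if $t>0$ and $P(X_1>t)>0$, then
$$P(X_1>t)\ne P\big(2^{-1/q}(X_1+X_2)>t\big). \tag{5}$$
In the $l_p$ disc of radius $\rho$, let $G(\rho)$ be the area of $\{x_1>t\}$ minus the area of $\{2^{-1/q}(x_1+x_2)>t\}$. By (F3), $G$ is $C^1$, and it vanishes for $\rho\le t$. The difference of the two sides of (5) is $\int_t^\infty\psi_2(\rho)G'(\rho)\,d\rho$.

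For $\rho>t$, apply (3) with $r=q$ and with $t/\rho$ in place of $t$. For a constant $C>0$, we get
$$\frac{G(\rho)}\rho=Ct\int_{1/2}^1\frac{f_{\alpha}(t/\rho)\,\{\kappa_q-\kappa(t/\rho)\}}{\theta(1-\theta)}\,d\theta .$$
Here $f_\alpha$, $\kappa$ and $\kappa_q$ refer to the uniform distribution on the unit disc and to $\alpha=(\theta^{1/q},(1-\theta)^{1/q})$. By Lemma 1, the integrand has the sign of $p-2$. By Lemma 1 and (F2), its modulus is non-decreasing in $\rho$. So $|G(\rho)|/\rho$ is positive and non-decreasing, and $G'(\rho)$ has the sign of $p-2$ for all $\rho>t$. This proves (5).

By (4), if one of the contours in the theorem were an $l_p$ sphere, we would have $N_\gamma=\|\cdot\|_p/t$ for some $\gamma$ and some $t>0$. This implies $h_\gamma(\alpha)\ge t\|\alpha\|_q$ for all $\alpha$. If $\|x\|_p=1$ and $\alpha$ is a maximizer for $x$ with $\|\alpha\|_q=1$, then
$$t\le h_\gamma(\alpha)=t\,\alpha\cdot x\le t.$$
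Hence $\alpha=x^*$ and $h_\gamma(x^*)=t$. Taking $x=e_1$ and $x=2^{-1/p}(e_1+e_2)$, we find that both sides of (5) equal $\gamma$, a contradiction.

Lastly, suppose that $\psi(\|x\|_p)=\phi(N_{1/4}(x))$ a.e. For almost every $u$ on the unit $l_p$ sphere, we then have $\psi(\rho)=\phi(\rho N_{1/4}(u))$ for almost every $\rho$. The norm $N_{1/4}$ is continuous and non-constant on this sphere. So there are two such points $u$ whose norms have a ratio $\lambda\ne1$. This gives $\psi(\lambda\rho)=\psi(\rho)$ a.e., which contradicts $0<\int_0^\infty\psi(\rho)\rho^{d-1}d\rho<\infty$. □

**Proof of Theorem 4 :** After an affine transformation, the classes are centered at $-m$ and $m$, where $m=\delta/2$. Then $D_1(x)=D(x+m)$ and $D_2(x)=D(x-m)$. Put
$$L(x)=\|x+m\|_p^p-\|x-m\|_p^p,\qquad \Delta=D_1-D_2,\qquad M=\min(D_1,D_2).$$
The functions $L$ and $\Delta$ are odd, and $M$ is even. A classifier attains the Bayes risk if and only if it chooses class 1 a.e. on $\{L<0\}$ and class 2 a.e. on $\{L>0\}$.

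The depth $D$ is positive, since $\psi>0$, and it vanishes at infinity. It is locally Lipschitz; for HD, this holds because the densities $f_\alpha$ with $\|\alpha\|_2=1$ are uniformly bounded. It is also strictly quasi-concave; for HD and PD, this follows from (4) and Lemma 4.

Suppose that (c) holds. The reflection in $m^\perp$ is then a signed permutation. So, for $y\perp m$, the functions $D(y+\lambda m)$ and $-\|y+\lambda m\|_p^p$ are even and strictly quasi-concave in $\lambda$. Hence they are strictly decreasing in $|\lambda|$. It follows that $\Delta(x)$ and $-L(x)$ both have the sign of $-m\cdot x$, which proves (a).

Clearly, (a) implies (b). We now assume that (c) fails, and show in three steps that (b) fails.

*Step 1. There is a two-dimensional subspace $\Pi$ in which the set $\{L=\Delta=0\}$ is bounded.*

After a signed permutation, either $m_1>m_2>0$, or $m=(c,\dots,c,0,\dots,0)$ with $k\ge3$ entries equal to some $c>0$.

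In the first case, let $\Pi$ be spanned by $e_1$ and $e_2$. If $x\in\Pi$ and $L(x)=0$, the pairs
$$(|x_1+m_1|^p,\ |x_2+m_2|^p)\quad\text{and}\quad(|x_1-m_1|^p,\ |x_2-m_2|^p)$$
have equal sums, so one majorizes the other. The remaining coordinates of $x+m$ and $x-m$ agree in modulus. By Theorem 2 with $r=p$, $\Delta(x)=0$ forces the two pairs to agree up to order. Solving these equations gives $(x_1,x_2)=(0,0)$ or $\pm(m_2,-m_1)$.

In the second case, let $\Pi$ consist of the vectors $(u,v,\dots,v,0,\dots,0)$ with $k-1$ entries equal to $v$. On $\Pi$, we have $L=g(u)+(k-1)g(v)$, where $g(u)=|u+c|^p-|u-c|^p$. The function $g$ is odd and continuous, and $g(u)\sim2pc\,u^{p-1}$ as $u\to\infty$. So, as $x\to\infty$ within $\Pi\cap\{L=0\}$,
$$|v|\to\infty\quad\text{and}\quad|u|/|v|\to(k-1)^{1/(p-1)}>1.$$
For large $x$ in this set, consider the $p$-th powers of the moduli of the first $k$ coordinates of $x\pm m$. They have the form $(A_\pm,B_\pm,\dots,B_\pm)$ with $A_\pm>B_\pm$. The two sums are equal, and $A_+\ne A_-$ because $u\neq0$. Thus one vector strictly majorizes the other, and $\Delta(x)\ne0$ by Theorem 2.

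*Step 2. On $\{L<0\}$, the values of $(M,\Delta)$ cover a rectangle that is symmetric about $\Delta=0$.*

The function $M$ is even and strictly quasi-concave, so it decreases strictly from $M(0)$ to $0$ along each ray from the origin. For $0<a<M(0)$ and $w\ne0$, let $x(a,w)$ be the point of the ray through $w$ at which $M=a$. It depends continuously on $(a,w)$.

Let $w(\theta)$, $\theta\in\mathbb R$, parametrize the Euclidean unit circle of $\Pi$ by angle. Choose $a_0>0$ so small that the curve $x(a_0,w(\theta))$ avoids the bounded set of Step 1. Along this curve, the complex function $L+i\Delta$ has no zero, and it changes sign when $\theta$ increases by $\pi$. A continuous choice of its argument therefore changes by a fixed odd multiple of $\pi$ over every interval of length $\pi$. So this argument takes all real values.

Hence there is a compact interval $J$ on which the argument stays in $[3\pi/4,5\pi/4]$, and at whose ends it takes these two values. Thus $L<0$ on $J$, and $\Delta$ has strictly opposite signs at the ends. By continuity, there is an $\varepsilon>0$ with the following property. If $|a-a_0|\le\varepsilon$, $\xi\in\Pi^\perp$ and $\|\xi\|_2\le\varepsilon$, then along the path $x(a,w(\theta)+\xi)$, $\theta\in J$, we have $L<0$, and $\Delta$ takes every value in $[-\varepsilon,\varepsilon]$.

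For each such $\xi$, define
$$\Phi_\xi(\lambda,\theta)=(M,\Delta)\big(\lambda(w(\theta)+\xi)\big),\qquad\lambda>0,\ \theta\in J.$$
We have shown that $\Phi_\xi$ maps the parameters at which $L<0$ onto a set containing the rectangle $R=[a_0-\varepsilon,a_0+\varepsilon]\times[-\varepsilon,\varepsilon]$.

*Step 3. No function of the two depths attains the Bayes risk.*

Such a classifier can be written as $\phi(M,\Delta)$. Suppose that it attains the Bayes risk. Then there is a null set $Z=-Z$ outside which it equals $1$ on $\{L<0\}$ and $2$ on $\{L>0\}$.

The map $(\lambda,\theta,\xi)\mapsto\lambda(w(\theta)+\xi)$ is a local diffeomorphism. By Fubini's theorem, we can fix $\xi$ as in Step 2 such that $\lambda(w(\theta)+\xi)\notin Z$ for almost all $(\lambda,\theta)$. When $d=2$, we simply have $\xi=0$. The map $\Phi_\xi$ is locally Lipschitz between subsets of the plane, so it takes null sets to null sets.

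Therefore almost every $(a,b)\in R$ equals $(M(x),\Delta(x))$ for some $x\notin Z$ with $L(x)<0$. Evaluating the classifier at $x$ and at $-x$ gives $\phi(a,b)=1$ and $\phi(a,-b)=2$. Since $R$ is symmetric in $b$, these cannot both hold almost everywhere on $R$. □
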